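# Pairwise comparisons in spectral ranking: exact error rates and the threshold for exact ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Li showed that two entries of the principal eigenvector of an Erdős–Rényi graph can be compared in $O(1)$ time, after offline work, with a correct rate tending to one. We determine the exact asymptotic error rate of an $O(1)$ rule that compares the numbers of walks of a fixed length $k\ge2$. In $G(n,p)$, with $p$ bounded away from one and $d=np\ge(\log n)^{1/2+\delta}$, this rate is an explicit constant times $((1-p)/d)^{k/2}$. In the same range, all pairs are simultaneously correct with probability tending to one if and only if $d^k/n^4\to\infty$. At the threshold the number of errors is asymptotically Poisson. If in addition $d=n^{o(1)}$, we find the smallest error rate of any rule that explores $k$ steps around the two vertices. For $k=2$, walk counting attains it.

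*Keywords:* Spectral ranking; Eigenvector; Random graph; Local limit theorem

## 1. Introduction

Spectral ranking orders the nodes of a network by the principal eigenvector (**PE**) of a nonnegative matrix $\mathbf A$. Often only the order is needed. Tang and Li [1] used a differential equation to derive an $O(1)$ pairwise comparison from $\mathbf A$ and $\mathbf A^2$, and proved that its correct rate tends to one in Erdős–Rényi (ER) graphs. Tang [2] carried the method over to PageRank, with partly numerical support. A correct rate tending to one still allows $o(n^2)$ wrong pairs, so it does not tell us whether the resulting list is right.

Several related results are known. Entrywise estimates for the **PE** of an ER graph appear in [3,4], and PageRank is approximated through degrees in [5]. Verbitsky and Zhukovskii [6] showed that walks of length at most three distinguish all vertices of $G(n,1/2)$ with high probability. Counting wrong comparisons requires something further: the probability that two entries of **PE** are closer than the approximation error.

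This paper computes that probability at every polynomial scale in the mean degree. We study the following rule.

> **Rule $\mathcal R_k$.** Compute $\mathbf A^k\mathbf 1$ offline by $k$ matrix–vector products. Declare $\mathrm{PE}_i>\mathrm{PE}_j$ if $(\mathbf A^k\mathbf 1)_i>(\mathbf A^k\mathbf 1)_j$.

This is the power method stopped after $k$ steps. A comparison costs $O(1)$, and $\mathcal R_2$ needs only the row sums of $\mathbf A^2$. For fixed $k\ge2$ and the densities in (1) below, Theorem 1 gives the error rate with its constant, and Theorem 2 decides when a whole list is correct. For example, with constant $p$, five products give the exact order of **PE** with probability tending to one, and four do not. Theorem 3 gives the optimal rate among local rules when the mean degree is also $n^{o(1)}$. To our knowledge these results are new.

The Fourier estimates use decoupling and Taylor expansion in the way developed for subgraph counts by Gilmer and Kopparty [7], Berkowitz [8], and Sah and Sawhney [9]. A theta function like ours arises in [9] for arithmetic progressions. Our main technical addition is a layered choice of edges that makes this method work for rooted walk counts in both sparse and dense graphs.

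## 2. Motivation from the walk expansion

This section states one probabilistic lemma and reduces a wrong comparison to a geometric event. Let $\mathbf A$ be the adjacency matrix of $G=G(n,p)$ and let **PE** be nonnegative. Throughout, $k\ge2$ and $\delta,q_0>0$ are fixed, $n\to\infty$, and
$$d:=np\ge(\log n)^{1/2+\delta},\qquad q:=1-p\ge q_0. \tag{1}$$
The largest eigenvalue is asymptotic to the larger of $d$ and the square root of the maximum degree [10]. For $d\le(\log n)^{1/2-\delta}$ the second term dominates, and we make no claim there.

Put
$$\sigma=\sqrt{dq},\quad \theta=\sqrt{q/d},\quad \boldsymbol\Pi=\mathbf 1\mathbf 1^T/n,\quad \mathbf H=(\mathbf A-d\boldsymbol\Pi)/\sigma,\quad \mathbf M=\mathbf A/d=\boldsymbol\Pi+\theta\mathbf H .$$
Let $\langle\mathbf u,\mathbf v\rangle=\mathbf u^T\mathbf v/n$ and $\mu_s=\langle\mathbf 1,\mathbf H^s\mathbf 1\rangle$. We write $Y=O_*(a)$ if each fixed moment of $Y/a$ is bounded. An event is *negligible* if its probability is $O(d^{-D})$ for every $D$. If $Y=O_*(a)$ and $\eta>0$, then $\{|Y|>d^\eta a\}$ is negligible. Positive constants $c,C$ may depend on all fixed parameters.

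Let $\rho$ be the semicircle law on $[-2,2]$, with moments $m_{2s}=\binom{2s}{s}/(s+1)$ and $m_{2s+1}=0$. Its orthonormal polynomials are $U_0=1$, $U_1=x$ and $U_{s+1}=xU_s-U_{s-1}$. Put $Z_{a,s}=(U_s(\mathbf H)\mathbf 1)_a$.

**Lemma 1.** *(a) For fixed $s$, we have $(\mathbf H^s\mathbf 1)_a=O_*(1)$, $\mu_s=m_s+O_*(\theta)$ and $\mu_s-\mathbb E\mu_s=O_*(n^{-1/2})$.*

*(b) Fix $r$ and a polynomial $Q$. Let $\mathbf Z=(Z_{a,s})_{a\le r,\,1\le s\le k+1}$, and let $\mathbf g$ be a standard Gaussian vector of the same dimension. Uniformly in $\boldsymbol\omega$,*
$$\mathbb E\,Q(\mathbf Z)e^{\mathrm i\boldsymbol\omega\cdot\mathbf Z}=\mathbb E\,Q(\mathbf g)e^{\mathrm i\boldsymbol\omega\cdot\mathbf g}+O\big((1+|\boldsymbol\omega|)^3d^{-1/4}\big).$$

The proof is in the Appendix.

As a substitute for **PE** we use $\mathbf X=d\,\mathbf M^K\mathbf 1$, where $K\ge k+2$ is a large constant. Put $\alpha_s=\langle\mathbf 1,\mathbf M^s\mathbf 1\rangle$ and $\alpha_{-1}=1$. Induction and $\mu_1=O_*(\theta)$ give
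$$\mathbf M^K\mathbf 1=\sum_{s=0}^K\alpha_{K-1-s}\,\theta^s\mathbf H^s\mathbf 1,\qquad \alpha_s=1+O_*(\theta^2). \tag{2}$$
For a pair $(i,j)$ write $\Delta\mathbf v=v_i-v_j$. Let $\beta_{k,s}$ be the coefficient of $U_s$ in the monomial of degree $k$, and define
$$\varepsilon=d\theta^{k+1},\qquad x=\Delta\mathbf X/\varepsilon,\qquad z_s=Z_{i,s}-Z_{j,s},\qquad y=\sum_{s=0}^k\beta_{k,s}z_{s+1}.$$
By (2),
$$\Delta\mathbf X=\sigma z_1+qz_2+O_*(\theta),\qquad \sigma z_1=\deg i-\deg j\in\mathbb Z. \tag{3}$$

**Lemma 2.** *Given $D$, take $K$ large enough. Outside an event of probability $O(d^{-D})$, the difference $\Delta\mathbf{PE}$ is a positive multiple of $x+O(d^{-1/4})$, and $\Delta(\mathbf A^k\mathbf 1)$ is a positive multiple of $x-y+O(d^{-1/4})$.*

*Proof.* We use the following bound [11, Corollary 3.12 and Remark 3.13]. If a symmetric matrix $\mathbf W$ has independent centered entries bounded by one, with variance sum at most $\sigma^2$ in each row, then $\mathbb P(\|\mathbf W\|>C\sigma+t)\le ne^{-t^2/C}$.

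By (1), it follows that $\|\theta\mathbf H\|\le d^{-c}$ outside a negligible event, with $c=c(\delta)$. Then $\mathbf M$ has one eigenvalue near one, and all others have modulus at most $d^{-c}$. So $\mathbf M^K\mathbf 1$ is a positive multiple of **PE** plus a vector $\mathbf r$ with $\langle\mathbf r,\mathbf r\rangle\le d^{-2cK}$. By symmetry of the vertices and Markov's inequality, $d|\Delta\mathbf r|\le\varepsilon d^{-1/4}$ except with probability $O(d^{k+3/2-2cK})$. This proves the first claim.

For the second, we may assume $|\mu_s-m_s|\le d^{1/8}\theta$ and $|\Delta(\mathbf H^s\mathbf 1)|\le d^{1/8}$ for $s\le K$. Put $\mathbf u_s=\mathbf M^s\mathbf 1/\alpha_s$, $\mathbf P=\mathbf I-\boldsymbol\Pi$ and $\lambda_s=1+\theta\langle\mathbf 1,\mathbf H\mathbf u_s\rangle$. Then $\mathbf u_{s+1}=\mathbf 1+\theta\mathbf{PHu}_s/\lambda_s$. The increments $\mathbf e_s=\mathbf u_{s+1}-\mathbf u_s$ satisfy
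$$\mathbf e_0=\frac{\theta\mathbf{PH1}}{\lambda_0},\qquad \mathbf e_s=\frac{\theta\mathbf{PHe}_{s-1}}{\lambda_s}-\frac{\theta^2\langle\mathbf 1,\mathbf{He}_{s-1}\rangle}{\lambda_s\lambda_{s-1}}\mathbf{PHu}_{s-1}.$$
Define polynomials by $g_0=U_1$ and $g_s=U_1g_{s-1}-\int U_1g_{s-1}\,d\rho$. By induction, $\mathbf e_s=\theta^{s+1}\tilde g_s(\mathbf H)\mathbf 1$ for $s<K$, where $\tilde g_s-g_s$ has degree at most $s+1$ and coefficients $O(d^{1/8}\theta)$. The three-term recurrence gives $g_k=\sum_s\beta_{k,s}U_{s+1}$. Hence
$$d\alpha_K\Delta\mathbf u_k=\Delta\mathbf X-d\alpha_K\sum_{s=k}^{K-1}\Delta\mathbf e_s=\varepsilon\big(x-y+O(d^{-1/4})\big).\qquad\square$$

Thus a comparison fails essentially when $x$ lies between $0$ and $y$. Since $\Delta\mathbf X$ has spread $\sigma$, one expects a probability of order $\varepsilon/\sigma=\theta^k$. A central limit theorem cannot see so short an interval. Moreover, (3) shows that the integrality of the degrees matters at this scale.

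Section 3 proves the required local limit theorem and the error rate. Section 4 treats the ranking of subsets and of the whole graph. Section 5 proves optimality, and Section 6 concludes.

## 3. Determining the error rate

Call a pair *wrong* if $\Delta(\mathbf A^k\mathbf 1)\cdot\Delta\mathbf{PE}\le0$, so that ties count as errors. With $\mathcal N$ standard normal, put
$$\gamma_k=\sqrt{m_{2k}-m_k^2-m_{k+1}^2},\qquad c_k(q)=\frac1{4\pi q}\sum_{l\in\mathbb Z}e^{-l^2/(4q^2)}\;\mathbb E\Big|\frac{m_{k+1}\,l}{q}+\sqrt2\,\gamma_k\,\mathcal N\Big| .$$
Since $\beta_{k,0}=m_k$ and $\beta_{k,1}=m_{k+1}$, we have $\gamma_k^2=\sum_{s\ge2}\beta_{k,s}^2\ge1$. So $c_k$ is positive and continuous on $[q_0,1]$. For even $k$, Poisson summation gives
$$c_k(q)=\frac{\gamma_k}{\pi}\,\vartheta(q),\qquad\vartheta(q)=\sum_{l\in\mathbb Z}e^{-4\pi^2q^2l^2},$$
with $\gamma_2=1$ and $\gamma_4=\sqrt{10}$.

**Theorem 1.** *Assume (1) and fix $k\ge2$. A given pair is wrong under $\mathcal R_k$ with probability*
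$$(1+o(1))\,c_k(q)\Big(\frac{1-p}{np}\Big)^{k/2}.$$
*More generally, for fixed $r$, any $r$ given disjoint pairs are all wrong with probability $(1+o(1))(c_k(q)\theta^k)^r$.*

### 3.1. The characteristic function

For a small fixed $\eta>0$ let
$$\mathfrak M=\{t\in\mathbb R:\ |t|\le d^\eta,\ \operatorname{dist}(t,2\pi\mathbb Z)\le d^{3\eta-1/2}\}.$$

**Lemma 3.** *Fix $K$, $r$, $D$, $0<\eta<1/20$ and a polynomial $Q=Q(\mathbf Z)$. Uniformly for $\mathbf t\in[-d^{K-2},d^{K-2}]^r\setminus\mathfrak M^r$,*
$$\mathbb E\,Qe^{\mathrm i\Phi}=O(d^{-D}),\qquad\text{where }\Phi=\sum_{a\le r}t_aX_a .$$

*Proof.* **Step 1: fair coins.** Independently declare each pair of vertices *free* with probability $pq$, *forced* with probability $p-pq/2$, and absent otherwise. Keep all forced pairs, and keep each free pair according to a fair coin. This produces $G(n,p)$.

Let $\hat G$ consist of the free and forced pairs. Split $\{r+1,\dots,n\}$ into fixed sets $V_1,V_2,V_3$, each of size at least $n/4$. Outside a negligible event, every vertex within $\hat G$-distance $K$ of $\{1,\dots,r\}$ has

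- at most $2d$ neighbors in $\hat G$,
- at least $d/3$ forced neighbors, and
- at least $q_0d/5$ free neighbors in each of $V_1,V_2,V_3$.

Indeed, the expected number of paths of length at most $K$ from these vertices is $d^{O(1)}$. Given such a path, its endpoint violates a condition with probability $O(e^{-cd})$, by Chernoff's bound. Negligible events may be discarded because $\mathbb E|Q|^2=O(1)$.

We will choose a set $T$ of at most $d^3$ free pairs, avoiding the vertices $2,\dots,r$, without looking at the coins. Condition on everything except the coins $\xi\in\{\pm1\}^T$. Write $G_\xi$ for the resulting graph and $\xi_S=\prod_{e\in S}\xi_e$.

Now $X_a$ is a polynomial of degree at most $K$ in $\xi$. For $|S|=s\ge1$, its coefficient $\hat X_a(S)$ is $2^{-s}d^{1-K}$ times the mean number of $K$-step walks from $a$ in $G_\xi\cup S$ that use every edge of $S$.

Only $O(d^{K-s-1})$ walks from $a$ have more than $s$ steps ending at a vertex of $S$. Any other walk using all of $S$ must traverse $S$ in its first $s$ steps, because a step preceding an edge of $S$ also ends at a vertex of $S$. Therefore
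$$\hat X_a(S)=\begin{cases}O(d^{-s}),&\text{unless $a=1$ and $S$ is a trail from }1,\\ O(d^{1-s}),&\text{always},\\ 2^{-s}d^{1-s}\phi_s(v)+O(d^{-s}),&\text{if $a=1$ and $S$ is a path from $1$ to $v$.}\end{cases}\tag{4}$$
Here $\phi_s(v)=\mathbb E_\xi(\mathbf M^{K-s}\mathbf 1)_v\in[3^{-K},2^K]$.

**Step 2: removing a small remainder.** It suffices to write $\Phi=\Phi_0+R$, with $R$ of degree at most $K$, so that
$$\mathbb E_\xi R^2\le d^{-1/2},\qquad |\mathbb E_\xi\,\xi_Se^{\mathrm i\Phi_0}|\le e^{-d^c}\quad\text{for all $S$ of bounded size.}\tag{5}$$
To see this, replace $e^{\mathrm iR}$ by its Taylor polynomial of degree $J-1$, as in [8]. Hypercontractivity [12, Theorem 9.21] states that $\|R\|_s\le(s-1)^{K/2}\|R\|_2$ for $s\ge2$, with norms taken over $\xi$. So the replacement costs $O(d^{-J/4}\|Q\|_2)$.

The product of $Q$ and the Taylor polynomial has bounded degree in $\xi$. It has $d^{O(1)}$ coefficients, each $O(\|Q\|_2)$. Apply (5) to each monomial, take $J\ge4D$, and average over the conditioning.

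**Step 3: all $|t_a|\le d^\eta$.** After relabeling, $\operatorname{dist}(t_1,2\pi\mathbb Z)>d^{3\eta-1/2}$. Let $T$ consist of the free pairs between $1$ and $V_1$, and put
$$\Phi_0=\mathbb E_\xi\Phi+\frac{t_1}2\sum_{1v\in T}\phi_1(v)\xi_{1v}.$$
By (4), $\mathbb E_\xi R^2\le C\sum_{s=1}^K(2d)^sd^{2\eta-2s}\le d^{-1/2}$.

By the argument of Step 1, outside a further negligible event, all vertices other than $1$ within $\hat G$-distance $K$ of $1$ have degree $d+O(d^{1/2+\eta})$ in $G-1$. This event does not involve $\xi$. Walks through vertex $1$ contribute $O(1/d)$ to $\phi_1(v)$, so $\phi_1(v)=1+O(d^{\eta-1/2})$. Thus $t_1\phi_1(v)$ is at distance at least $d^{3\eta-1/2}/2$ from $2\pi\mathbb Z$, and
$$|\mathbb E_\xi\,\xi_Se^{\mathrm i\Phi_0}|\le\prod_{1v\in T\setminus S}|\cos(t_1\phi_1(v)/2)|\le\exp(-cd^{6\eta}).$$
This proves (5) in this case.

**Step 4: a layered graph for large frequencies.** In the remaining case, relabel so that $|t_1|=\max_a|t_a|>d^\eta$. Let $\kappa=\min(q_0/10,2^{-K-1})$. Choose $\ell\in\{2,\dots,K\}$ such that
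$$\tau:=|t_1|d^{1-\ell}\in(\kappa/d,\kappa].$$
Put $b=\lceil\kappa^2/\tau\rceil$ and $L=\lfloor d^{\eta/(2K)}\rfloor$. Then $b\le\kappa d+1$ and $\kappa^2\le\tau b\le2\kappa$. Build $T$ greedily from free pairs as follows.

1. Take $L$ paths of length $\ell-2$ from vertex $1$ into $V_1$, disjoint apart from $1$. Call them *legs*. For $\ell=2$, each leg is the single vertex $1$.
2. To the end of each leg attach $b$ edges into $V_2$. If $\ell=2$ or $b<L$, take all $Lb$ endpoints distinct. This is possible because $Lb=o(d)$ in these cases.
3. To each endpoint $u\in V_2$ so obtained attach $b$ edges into $V_3$.

Every such $u$ is attached to at most $b$ legs. The edges form $\ell$ levels according to their distance from $1$ in $T$. The first $\ell-2$ levels have $L$ edges each, the next has $Lb$, and the last has at most $Lb^2$. Define
$$\Psi(\xi)=2^{-\ell}t_1d^{1-\ell}\sum_\pi\phi_\ell(v_\pi)\,\xi_\pi,$$
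where $\pi$ runs over the paths of length $\ell$ from $1$ through all levels, and $v_\pi$ is the endpoint. Let $\Phi_0$ be $\Psi$ plus all monomials of $\Phi$ that miss some level.

The remainder $R$ is supported on sets that meet every level. There are $O(L^\ell b^3(Lb^2)^{s-\ell})$ such sets of size $s$. By (4), their coefficients in $R$ are $O(\tau d^{\ell-s-1})$, except for trails from $1$ with $s>\ell$. These trails have coefficients $O(\tau d^{\ell-s})$. They number $O(Lb^2d^{s-\ell})$, since there are $Lb$ choices for the first $\ell-1$ steps, at most $2b$ for the next, and at most $2d$ for each later one. Hence
$$\mathbb E_\xi R^2\le CL^K\tau^2b^3d^{-2}+CL\tau^2b^2d^{-1}\le CL^K/d\le d^{-1/2}.$$

**Step 5: decoupling.** Since $\ell\ge2$, the function $\xi_Se^{\mathrm i(\Phi_0-\Psi)}$ is a product of factors of modulus one, each independent of some level. Applying Cauchy–Schwarz once for each level removes these factors. As $\Psi$ is linear in each level, we obtain
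$$|\mathbb E_\xi\,\xi_Se^{\mathrm i\Phi_0}|^{2^\ell}\le\mathbb E\,e^{\mathrm i\Psi(\xi-\xi')},$$
where $\xi'$ is an independent copy of $\xi$.

Put $\zeta=(\xi-\xi')/2$. Let $B_u$ be the sum of $\prod_e\zeta_e$ over the paths of length $\ell-1$ in $T$ from $1$ to $u\in V_2$. Then $|B_u|\le b$, so $\tau\phi_\ell(v)|B_u|\le1$. Averaging over the last level turns the right side into
$$\mathbb E\prod_{uv\text{ in level }\ell}\cos^2\big(\tau\phi_\ell(v)B_u/2\big)\le\mathbb E\exp\Big(-c\tau^2b\sum_uB_u^2\Big).$$

Call a leg *active* if $\zeta$ is nonzero on all its edges. With probability $1-O(e^{-cL})$, at least $cL$ legs are active. Condition on such values on the legs. The $B_u$ are then independent, and $B_u$ is a sum of $n_u\le b$ independent copies of $\zeta_e$, where $\sum_un_u\ge cLb$.

The Paley–Zygmund inequality gives $\mathbb P(B_u^2\ge n_u/4)\ge c$. Since $\tau^2bn_u\le1$, it follows that $\mathbb E\exp(-c\tau^2bB_u^2)\le\exp(-c'\tau^2bn_u)$. The product over $u$ is at most $e^{-c''L}$, because $\tau b\ge\kappa^2$. This proves (5). $\square$

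### 3.2. A local limit theorem

By passing to subsequences, we may assume in all remaining proofs that $q$ converges. In limiting objects, $q$ denotes the limit. For $\mathbf z=(z_1,\dots,z_{k+1})$ define the finite measure
$$\varpi=\frac1{4\pi q}\sum_{l\in\mathbb Z}e^{-l^2/(4q^2)}\;\delta_0\otimes\delta_{l/q}\otimes N(0,2)^{\otimes(k-1)} .$$
Its total mass is $\vartheta(q)/(2\sqrt\pi)$.

**Lemma 4.** *(a) Let $(x_a,\mathbf z_a)$, $a\le r$, belong to $r$ disjoint pairs, with $r$ fixed. Let $\Omega\subset\{|x|\le C(1+|\mathbf z|)\}$ be a Borel set whose boundary is null for $dx\otimes\varpi$. Then*
$$\theta^{-kr}\,\mathbb P\big((x_a,\mathbf z_a)\in\Omega\text{ for all }a\big)\to(dx\otimes\varpi)(\Omega)^r.$$
*(b) Fix a forest of $e$ vertex pairs and a small $\eta>0$. The probability that $|x|\le d^\eta$ for all these pairs is $O((d^{5\eta}\theta^k)^e)$.*

*Proof.* (a) We use band-limited test functions, as in [13, Chapter 10]. The function
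$$h(x)=\frac{\sin^2x}{x^2}+\frac{\sin^2(x+1)}{(x+1)^2}$$
is integrable, is at least $c/(1+x^2)$, and has Fourier transform supported in $[-2,2]$. Fix $\boldsymbol\omega\in\mathbb R^r$ and write
$$f(\mathbf x)=\prod_ah(x_a)e^{\mathrm i\omega_ax_a}=\int\hat f(\mathbf t)e^{\mathrm i\mathbf t\cdot\mathbf x}\,d\mathbf t,$$
with $\hat f$ continuous and compactly supported. For a polynomial $Q$,
$$\mathbb E\,f(\mathbf x)Q(\mathbf z)=\varepsilon^r\int\hat f(\varepsilon\mathbf t)\;\mathbb E\big[Q(\mathbf z)e^{\mathrm i\sum_at_a\Delta_a\mathbf X}\big]\,d\mathbf t. \tag{6}$$
Since $1/\varepsilon=o(d^{K-2})$, Lemma 3 lets us restrict the integral to $\mathfrak M^r$, with error $O(d^{-D})$ for every $D$.

On $\mathfrak M^r$ write $t_a=2\pi l_a+s_a/\sigma$, with integers $|l_a|\le d^\eta$ and reals $|s_a|\le d^{3\eta}$. By (3),
$$t_a\Delta_a\mathbf X\equiv s_az_{a,1}+2\pi ql_az_{a,2}+O_*(d^{3\eta}\theta)\pmod{2\pi}.$$
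By Lemma 1(b), the inner expectation in (6) is therefore
$$\mathbb E\big[Q(\mathbf g)e^{\mathrm i\sum_a(s_ag_{a,1}+2\pi ql_ag_{a,2})}\big]+O(d^{9\eta-1/4}),$$
where $\mathbf g$ now has independent $N(0,2)$ entries.

The range of $(\mathbf l,\mathbf s)$ has measure $O(d^{4\eta r})$, so the error integrates to $o(1)$ if $(9+4r)\eta<1/4$. The main term has Gaussian decay in $(\mathbf l,\mathbf s)$, and $\hat f(\varepsilon\mathbf t)\to(2\pi)^{-r}\int f$ uniformly on $\mathfrak M^r$. Apply dominated convergence, Fourier inversion in $\mathbf s$ and Poisson summation in $\mathbf l$. Since $\varepsilon/\sigma=\theta^k$, we get
$$\theta^{-kr}\,\mathbb E\,f(\mathbf x)Q(\mathbf z)\to\int f\,d\mathbf x\int Q\,d\varpi^{\otimes r}. \tag{7}$$

Weight the law of $(\mathbf x,\mathbf z)$ by $\theta^{-kr}\prod_ah(x_a)$. By (7), these measures have bounded moments in $\mathbf z$, and they are tight in $\mathbf x$ by Lévy's theorem. As $\varpi$ has Gaussian tails, (7) identifies every weak limit as $(h\,dx\otimes\varpi)^{\otimes r}$. The function $1_{\Omega^r}/\prod_ah(x_a)$ is continuous almost everywhere for this limit and is bounded by a polynomial in $\mathbf z$. Integrating it proves (a).

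(b) By the triangle inequality, we may replace each tree by a star at the cost of a constant factor in $d^\eta$. Bound each indicator by $Ch(x/d^\eta)$ and invert as in (6). Each integration variable is, up to sign, the frequency at a leaf. Lemma 3 therefore bounds the probability by $C(\varepsilon d^\eta|\mathfrak M|)^e+O(d^{-D})$. Finally, $|\mathfrak M|=O(d^{4\eta}/\sigma)$. $\square$

*Proof of Theorem 1.* Apply Lemma 2 with $D>kr$. For $0<\iota<1$ put
$$E_\iota=\{\min(|x|,|x-y|)\le\iota\},\qquad\Omega^-=\{x(x-y)<0\}\setminus E_\iota,\qquad\Omega^+=\Omega^-\cup E_\iota.$$
Outside an event of probability $o(\theta^{kr})$, each of the $r$ pairs is wrong if its $(x,\mathbf z)$ lies in $\Omega^-$, and correct if it lies outside $\Omega^+$. Both sets satisfy the hypotheses of Lemma 4(a). Their sections in $x$ have length $|y|+O(\iota)$.

On the $l$-th component of $\varpi$, the variable $y$ is normal with mean $m_{k+1}l/q$ and variance $2\gamma_k^2$. Hence $\int|y|\,d\varpi=c_k(q)$. Apply Lemma 4(a) and let $\iota\to0$. $\square$

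## 4. Subset ranking and the exact order

Since $\mathcal R_k$ compares scores, it ranks a subset of size $\nu$ in $O(\nu\log\nu)$ comparisons. The next theorem says when that ranking is exact.

**Theorem 2.** *Assume (1) and fix $k\ge2$. Let $N$ be the number of wrong pairs in a deterministic set of $\nu=\nu(n)\ge2$ vertices, and put $\Lambda=\binom\nu2c_k(q)(q/d)^{k/2}$.*

1. *If $\Lambda\to0$, then $\mathbb P(N=0)\to1$.*
2. *If $\Lambda\to\Lambda_0\in(0,\infty)$, then $N$ converges in law to $\mathrm{Poisson}(\Lambda_0)$.*
3. *If $\Lambda\to\infty$, then $N/\Lambda\to1$ in probability.*

*In particular, $\mathcal R_k$ gives the exact order of all $n$ entries of **PE** with probability tending to one if and only if $d^k/n^4\to\infty$.*

*Proof.* Theorem 1 gives $\mathbb EN\sim\Lambda$, which proves part 1. In the other two cases $\nu\ge cd^{k/4}\to\infty$.

The $r$-th factorial moment of $N$ is a sum over ordered $r$-tuples of distinct pairs. Disjoint tuples contribute $(1+o(1))\Lambda^r$ by Theorem 1. Any other tuple forms a graph with $v$ vertices and $w$ components, where $v>2w$. By Lemma 2 with $D>kr$, and since $y=O_*(1)$, a wrong pair has $|x|\le d^\eta$ outside an event of probability $O(d^{-D})$. Apply Lemma 4(b) to a spanning forest, with $\eta$ arbitrarily small. The tuples of a given shape then contribute at most
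$$\nu^v\theta^{k(v-w)}d^{o(1)}. \tag{8}$$

In part 2 we have $\theta^k\asymp\nu^{-2}$, so (8) is $\nu^{2w-v+o(1)}\to0$. All factorial moments thus converge to those of the Poisson law.

In part 3 take $r=2$. Then $v=3$ and $w=1$, and (8) is $\Lambda^2d^{o(1)}/\nu=o(\Lambda^2)$. Hence $\operatorname{Var}N=o(\Lambda^2)$.

The last assertion follows by applying the three parts along subsequences with $\nu=n$. $\square$

For constant $p$, the rule $\mathcal R_2$ makes about $\vartheta(q)qn/(2\pi p)$ errors among the $\binom n2$ pairs. The rule $\mathcal R_5$ makes none with probability tending to one. The rule $\mathcal R_4$ makes none with limiting probability
$$\exp\Big(-\frac{\sqrt{10}\,\vartheta(q)\,q^2}{2\pi p^2}\Big),$$
which is about $0.60$ at $p=1/2$. For $d=n^a$ with $0<a<1$, the least $k\ge2$ giving the exact order with probability tending to one is $\lfloor4/a\rfloor+1$.

## 5. Optimality among local rules

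Call a rule for the pair $(i,j)$ *$k$-local* if it sees only the rows of $\mathbf A$ at vertices within distance $k-1$ of $i$ or $j$. It may know $n$ and $p$, use independent randomness, and take unlimited time. The rule $\mathcal R_k$ is $k$-local. Every rule that reads only rows $i$ and $j$ of $\mathbf A$ and $\mathbf A^2$ is $2$-local.

**Theorem 3.** *Assume (1) and $d=n^{o(1)}$, and fix $k\ge2$. The smallest error probability of a $k$-local rule is*
$$(1+o(1))\,\frac{\vartheta(1)}{\pi}\,d^{-k/2}.$$
*In this range, $\mathcal R_k$ therefore has the optimal order of error among $k$-local rules, and $\mathcal R_2$ also has the optimal constant.*

*Proof.* Here $q\to1$. Take $K$ from Lemma 2 with $D>k$. Let $\mathcal F$ be generated by the rows the rule may see and by its randomness. The differences $\Delta(\mathbf A^s\mathbf 1)$ with $s\le k$ are $\mathcal F$-measurable, and
$$\sigma^s\mathbf H^s\mathbf 1=\mathbf A^s\mathbf 1-\sum_{u<s}d\sigma^u\mu_u\mathbf A^{s-1-u}\mathbf 1 .$$
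The $\alpha_s$ are polynomials in the $\mu_u$. Replace each $\mu_u$ by its mean, here and in (2). By Lemma 1(a), this causes errors $O_*(d^{O(1)}n^{-1/2})$, which are smaller than every fixed power of $1/d$. Consequently,
$$x=x'+z_{k+1}+O_*(\theta),\qquad z_{k+1}=\sigma^{-k-1}\Delta(\mathbf A^{k+1}\mathbf 1)+F_0+O_*(\theta), \tag{9}$$
with $x'$ and $F_0$ both $\mathcal F$-measurable.

For the upper bound, use the sign of $x'$. The proof of Theorem 1, with $z_{k+1}$ in place of $y$, gives the error constant $\int|z_{k+1}|\,d\varpi=\vartheta(1)/\pi$.

For the lower bound, observe that a walk of length $k+1$ from $i$ or $j$ can use an unseen pair only in its last step. With $\chi_a=(\mathbf A^k)_{ia}-(\mathbf A^k)_{ja}$, equation (9) gives
$$z_{k+1}=F+\Xi+O_*(\theta),\qquad\Xi=\sigma^{-k-1}\sum_{\{a,b\}\text{ unseen}}(A_{ab}-p)(\chi_a+\chi_b),$$
where $F$ is $\mathcal F$-measurable. Given $\mathcal F$, the unseen entries are independent Bernoulli variables with mean $p$.

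Outside a negligible event, the seen edges form two disjoint trees, each with $(1+o(1))d^k$ vertices at depth $k$. Indeed, a cycle or an intersection has probability $d^{O(1)}/n$, and the degrees concentrate by Chernoff's bound. The conditional variance of $\Xi$ is then $2+o(1)$, and its summands are uniformly $o(1)$. By the Berry–Esseen theorem, its conditional law tends uniformly to $N(0,2)$.

Fix $B>0$ and condition on the $\mathcal F$-event $|x'|\le B$. By (9) and Lemma 4(a), this event has probability $(1+o(1))B\vartheta(1)\theta^k/\sqrt\pi$. On it, $x'$ is asymptotically uniform on $[-B,B]$, and $z_{k+1}$ is asymptotically $N(0,2)$. But $\Xi$ is also asymptotically $N(0,2)$, and is asymptotically independent of $F$. Comparing characteristic functions shows that $F\to0$ in conditional probability.

By Lemma 2, $\Delta\mathbf{PE}$ thus has the sign of $x'+\Xi+o(1)$ with conditional probability tending to one. Any $\mathcal F$-measurable answer is therefore wrong with unconditional probability at least
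$$\theta^k\Big(\frac{\vartheta(1)}{2\sqrt\pi}\int_{-B}^B\mathbb P(\sqrt2\,\mathcal N>|u|)\,du-o(1)\Big).$$
As $B\to\infty$, the integral tends to $2/\sqrt\pi$. $\square$

## 6. Conclusion

For ER graphs satisfying (1) and each fixed $k\ge2$, we have found the exact asymptotic error rate of an $O(1)$ comparison and the threshold $d^k\asymp n^4$ for recovering the whole order. When also $d=n^{o(1)}$, we have found the best rate available to local rules. We have not treated walk lengths growing with $n$, optimality at polynomial degrees, or the scale-free and small-world models tested in [1].

## Appendix. Proof of Lemma 1

Part (a) is the classical walk count, as in [14]. Gaussian limits of the kind in part (b) are familiar from approximate message passing [15]. We give a proof because we need a rate and sparse graphs.

(a) The entries of $\mathbf H$ above the diagonal are independent and centered. They have variance $1/n$ and satisfy $\mathbb E|H_{ab}|^u\le n^{-1}\sigma^{2-u}$ for $u\ge2$. The diagonal entries equal $-p/\sigma=O(\theta)$.

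Expand a moment of $(\mathbf H^s\mathbf 1)_a$ into tuples of walks from $a$, and group them into finitely many patterns. A pattern using some non-loop edge exactly once contributes zero. Any other pattern, with $v$ vertices and $e$ distinct non-loop edges, contributes $O(n^{v-1-e})=O(1)$, since it is connected. This proves the first claim. The same bound holds for sums over any deterministic subfamily of walks. It also holds if some entries are replaced by zeros or by independent $N(0,1/n)$ variables.

A pattern contributes $O(\theta)$ unless it is a loopless tree with each edge used exactly twice, in which case it contributes $1+O(1/n)$. For a single walk, such patterns correspond to Dyck paths. Hence $\mathbb E\mu_s=m_s+O(\theta)$.

In the $2u$-th central moment of $\mu_s$, a tuple contributes only if each walk shares an edge with another. The union then has at most $u$ components, so the pattern contributes $O(n^{-2u+v-e})=O(n^{-u})$. As $n^{-1/2}=O(\theta)$, part (a) follows.

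(b) The same count gives $\mathbb E(\mathbf H^s)_{aa}=m_s+O(\theta)$ and $\mathbb E[(\mathbf H^s)_{aa}^2]=m_s^2+O(\theta)$. For $b\ne a$, symmetry gives $\mathbb E[(\mathbf H^s)_{ab}^2]\le\mathbb E(\mathbf H^{2s})_{aa}/(n-1)$. Thus
$$\|(\mathbf H^s)_{ab}-m_s\delta_{ab}\|_2=O(d^{-1/4}). \tag{10}$$

Let $\mathbf H'$ be $\mathbf H$ without its first $r$ rows and columns. For $a\le r$, let $\mathbf h_a$ be row $a$ without its first $r$ entries. Put $Y_{a,0}=1$ and $Y_{a,s}=\mathbf h_a^T\mathbf H'^{\,s-1}\mathbf 1$ for $s\ge1$. These variables are $O_*(1)$. Splitting a walk at its last visit to $\{1,\dots,r\}$ gives
$$(\mathbf H^s\mathbf 1)_a=\sum_{b\le r}\sum_{u=0}^s(\mathbf H^u)_{ab}\,Y_{b,s-u}.$$

Define a linear map on polynomials by $\mathcal Dx^s=\sum_{u<s}m_ux^{s-1-u}$. Then $\mathcal D(xg)=x\mathcal Dg+\int g\,d\rho$, so the recurrence gives $\mathcal DU_s=U_{s-1}$ for $s\ge1$. Replacing $(\mathbf H^u)_{ab}$ by $m_u\delta_{ab}$ therefore changes $Z_{a,s}$ into
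$$Z'_{a,s}=\mathbf h_a^TU_{s-1}(\mathbf H')\mathbf 1 .$$

The function $f(\mathbf Z)=Q(\mathbf Z)e^{\mathrm i\boldsymbol\omega\cdot\mathbf Z}$ has derivatives up to order three bounded by $C(1+|\boldsymbol\omega|)^3(1+|\mathbf Z|)^C$. We omit the factor $(1+|\boldsymbol\omega|)^3$ from the following errors. By (10) and Cauchy–Schwarz, passing from $\mathbf Z$ to $\mathbf Z'$ changes $\mathbb Ef$ by $O(d^{-1/4})$.

Next replace the entries of the $\mathbf h_a$, one at a time, by independent $N(0,1/n)$ variables. The vector $\mathbf Z'$ is linear in these entries. Its coefficients and all intermediate sums are $O_*(1)$ by (a). The first two moments match, so Taylor's formula bounds each replacement by $O(1/(n\sigma))$. The total error is $O(\theta)$.

Given $\mathbf H'$, the resulting vectors indexed by $a$ are independent centered Gaussians with covariance
$$\Gamma_{su}=n^{-1}\mathbf 1^T(U_{s-1}U_{u-1})(\mathbf H')\mathbf 1=\delta_{su}+O_*(\theta),$$
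by the proof of (a) applied to $\mathbf H'$. Write them as $\boldsymbol\Gamma^{1/2}\mathbf g_a$. Since $\|\boldsymbol\Gamma^{1/2}-\mathbf I\|\le\|\boldsymbol\Gamma-\mathbf I\|$, replacing them by $\mathbf g_a$ costs a further $O(\theta)$. $\square$
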